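# Asymptotic normality of robust scale function estimators at a cross-validated bandwidth that need not stabilize

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boente, Ruiz and Zamar established the asymptotic normality of difference-based local $M$-estimators of scale for random bandwidths whose ratio to a deterministic sequence tends to one. We remove this hypothesis for their two robust leave-one-out criteria on the logarithmic scale, taken with Huber's score and a median-based residual scale. We assume a nearly equispaced design, a compactly supported kernel, a smooth bounded score, a smooth positive error density with at most Cauchy tails, a Lipschitz regression function, and a scale function of Hölder order $\beta\in[1,2]$. The search grid may be any deterministic set of polynomial size between $n^{\zeta-1}$, $\zeta>0$, and a multiple of $n^{-1/(2\beta+1)}$. At every interior point, the estimator, centred and normalized at the selected bandwidth, converges to the normal law at a polynomial rate. We also show that the earlier hypothesis is false for these selectors on grids of order $n^{-1/3}$ whose endpoint ratio stays away from one.

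*Key words:* Anti-concentration; Cross-validation; Local $M$-estimators; Post-selection inference; Random bandwidth; Scale function.

## 1 Introduction

Suppose that responses are recorded at fixed points $0\le x_1\le\dots\le x_n\le1$ according to
$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad 1\le i\le n,\tag{1}$$
where $g$ and $\sigma$ are unknown and the $U_i$ are independent with common law $G$. Successive differences nearly eliminate $g$, so they are a natural basis for estimating $\sigma$.

Rice (1984) used squared differences for constant $\sigma$, and Müller and Stadtmüller (1987) and Brown and Levine (2007) studied local versions. Boente, Ruiz and Zamar (2010) gained resistance to outliers by replacing the square with a bounded score. In a sequel (Boente, Ruiz and Zamar, 2012, henceforth BRZ), they proposed robust cross-validation criteria. Theorem 4.2 of BRZ gives a normal limit at a fixed point for a random bandwidth $\widehat h_n$, provided that
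$$\widehat h_n/h_n\xrightarrow{p}1\quad\text{for some deterministic sequence }h_n.\tag{2}$$
Condition (2) is not verified there for any of the proposed selectors.

Concentration of the bandwidth is the usual route to such results; see Boente and Fraiman (1995) and Neumann (1995). For least squares cross-validation in regression it was quantified by Härdle, Hall and Marron (1988). Leung (2005) and Richter and Dahlhaus (2019) studied the optimality of cross-validation for local $M$-estimators. Armstrong and Kolesár (2018) allow arbitrary selectors, at the price of a critical value larger than the normal quantile.

We show that, for the logarithmic leave-one-out selectors of BRZ, the normal quantile is correct at each interior point whether or not (2) holds. The assumptions are listed in Section 4. We also show that (2) fails for these selectors on grids of order $n^{-1/3}$, so the result cannot be obtained by checking the earlier hypothesis.

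Both facts have the same cause. The criteria contain a median of residuals, and residuals crossing that median make the criterion fluctuate with the bandwidth. A related effect of indicator losses was observed in classification by Hall and Kang (2005). The fluctuation can prevent the minimizer from concentrating. However, it comes from the whole design interval, and it overwhelms the influence of the data near any one point. Randomization is known to reduce selection bias (Russo and Zou, 2020), and here the criterion supplies its own.

Section 2 defines the estimators and Section 3 the selectors. The results are stated in Section 4, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 The estimators

Put $m=n-1$. Given a score $\chi$, a kernel $K$ and constants $a>0$ and $b\in(0,1)$, the local $M$-estimator with Nadaraya–Watson weights is
$$\widehat\sigma_n(x,h)=\inf\Big\{s>0:\ \sum_{i=1}^{m}K\Big(\frac{x-x_i}h\Big)\chi\Big(\frac{Y_{i+1}-Y_i}{as}\Big)\le b\sum_{i=1}^nK\Big(\frac{x-x_i}h\Big)\Big\}.$$
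Its target is $S(G_x)=S_0\sigma(x)$, where $\mathbb E\chi\{(U_2-U_1)/(aS_0)\}=b$.

On the logarithmic scale this is a location problem. Define
$$\ell(x)=\log S(G_x),\qquad \varphi(t)=\chi(\sqrt2e^t/a)-b,\qquad \varepsilon_i^0=\log\frac{|U_{i+1}-U_i|}{\sqrt2S_0},$$
and let $\bar\varphi(t)=\mathbb E\varphi(\varepsilon_1^0+t)$ and $\gamma=\bar\varphi'(0)$. Note that $\bar\varphi(0)=0$. The bias and the variance constant are
$$B(x,h)=\frac1\gamma\int K(u)\,\bar\varphi\{\ell(x+hu)-\ell(x)\}\,du,$$
$$v=\frac{\mathrm{Var}\,\varphi(\varepsilon_1^0)+2\,\mathrm{Cov}\{\varphi(\varepsilon_1^0),\varphi(\varepsilon_2^0)\}}{\gamma^2}\int K^2(u)\,du .$$
We study the standardized error
$$Z_n(x,h)=\Big(\frac{nh}{v}\Big)^{1/2}\Big\{\frac{\widehat\sigma_n(x,h)}{S(G_x)}-1-B(x,h)\Big\}.$$

**Remark 2.1.** The covariance in $v$ is between adjacent differences. The manuscript version of BRZ prints $U_4-U_3$ in place of $U_3-U_2$, which would make it vanish. Since $\chi$ is even, the covariance equals $\mathrm{Var}\,\mathbb E\{\varphi(\varepsilon^0_1)\mid U_2\}\ge0$. Under the assumptions below, $\gamma$ and $v$ are positive.

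## 3 Robust bandwidth selectors

Let $D_i=|Y_{i+1}-Y_i|/\sqrt2$, and let $\widehat\sigma_n^{(-i)}$ be the estimator computed without observations $i$ and $i+1$. The validation residuals are
$$u_i(h)=\log D_i-\log\widehat\sigma_n^{(-i)}(x_i,h),\qquad 1\le i\le m.$$
Let $\psi(u)=\max\{-k,\min(u,k)\}$ be Huber's score with $k>1$; BRZ use $k=1.345$. For a constant $\lambda>0$, set
$$CV(h)=\mu_n^2(h)+\lambda\,\frac{s_n^2(h)}m\sum_{i=1}^m\psi^2\Big(\frac{u_i(h)-\mu_n(h)}{s_n(h)}\Big),\qquad s_n(h)=\operatorname*{median}_i|u_i(h)-\mu_n(h)|.$$
We treat two choices of $\mu_n$ together.

* If $\mu_n\equiv0$ and $\lambda=1$, this is the criterion $CV^{\log}_{\rm ROB,CV}$ of BRZ.
* If $\mu_n(h)$ is the median of the $u_i(h)$, this is their split criterion $CV^{\log}_{\rm ROB,SCV}$, with the median as location and a $\tau$-scale as dispersion.

Given a finite grid $\mathcal H_n$, we write $\widehat h_{\rm CV}$ for the smallest minimizer of $CV$ over $\mathcal H_n$.

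## 4 Asymptotic behaviour of the data-driven estimators

We use the following assumptions.

**A1.** $K$ is even, nonnegative, Lipschitz and supported in $[-1,1]$, with $\int K=1$.

**A2.** $\max_i|x_i-i/n|=O(n^{-1})$.

**A3.** $\chi$ is even, twice continuously differentiable and nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\sup\chi=1$. The functions $u\chi'(u)$ and $u^2\chi''(u)$ are bounded.

**A4.** $G$ has a positive, continuously differentiable density $f$ with $f(u)+|f'(u)|\le C(1+|u|)^{-2}$.

**A5.** $g$ is Lipschitz, and $\sigma$ is positive on $[0,1]$ and of Hölder order $\beta\in[1,2]$. That is, $\sigma$ is Lipschitz and, if $\beta>1$, $\sigma'$ is Hölder continuous with exponent $\beta-1$.

**A6.** $\mathcal H_n$ is a nonempty deterministic subset of $[n^{\zeta-1},\bar h_n]$ with at most $n^{C}$ elements. Here $\bar h_n=C_*n^{-1/(2\beta+1)}$, and $\zeta,C_*>0$ are arbitrary constants.

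Assumption A3 holds for the Beaton–Tukey score. Assumption A4 holds for all the error laws simulated in BRZ, including the Cauchy contaminations. We put $\alpha=\min(\zeta/5,1/40)$.

Fix $x\in(0,1)$. For any selector $\widehat h_n=\widehat h_n(Y_1,\dots,Y_n)$, let $\widehat h_n^\circ$ be its value after the errors $U_j$ with $|x_j-x|\le2\bar h_n$ are replaced by independent copies. The first result replaces (2) by insensitivity to this operation.

**Theorem 4.1.** *Assume A1 to A5, and let $\widehat h_n$ take values in $[n^{\zeta-1},\bar h_n]$. For $0<\eta\le1$,*
$$\sup_t\big|\mathbb P\{Z_n(x,\widehat h_n)\le t\}-\Phi(t)\big|\le\mathbb P\{|\log(\widehat h_n/\widehat h_n^\circ)|>\eta\}+C(\eta^{1/2}+n^{-\alpha}).$$
*In particular, $Z_n(x,\widehat h_n)\xrightarrow{\mathcal D}Z\sim N(0,1)$ whenever $\widehat h_n/\widehat h_n^\circ\xrightarrow{p}1$. If, in addition, $\widehat h_n/h_n\xrightarrow{\mathcal D}T$ along a subsequence for some deterministic $h_n$, then the two limits hold jointly, with $T$ and $Z$ independent.*

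Condition (2) implies $\widehat h_n/\widehat h_n^\circ\xrightarrow{p}1$, because the two bandwidths have the same law. The main result is that robust cross-validation has this weaker property on every grid satisfying A6.

**Theorem 4.2.** *Assume A1 to A6. For either criterion of Section 3 and every $x\in(0,1)$,*
$$\mathbb P\{|\log(\widehat h_{\rm CV}/\widehat h_{\rm CV}^\circ)|>3n^{-\alpha/4}\}=O(n^{-\alpha/4}).$$
*Consequently,*
$$\sup_t\big|\mathbb P\{Z_n(x,\widehat h_{\rm CV})\le t\}-\Phi(t)\big|=O(n^{-\alpha/8}).$$
*Both bounds are uniform over $x$ in compact subsets of $(0,1)$.*

Nothing is assumed about the population criterion, which may be flat or have several minima. Constant $\sigma$ is included. The next result shows that (2) can fail under the same assumptions.

**Theorem 4.3.** *Assume A1 to A6, and let $h_n\asymp n^{-1/3}$ be deterministic. Suppose that $\mathcal H_n$ contains a point $h_n'\asymp n^{-1/3}$ with $\liminf|\log(h_n'/h_n)|>0$. Then, for either criterion, there is $\eta_0>0$ such that*
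$$\limsup_n\mathbb P\{|\log(\widehat h_{\rm CV}/h_n)|\le\eta_0\}<1.$$

**Corollary 4.1.** *Assume A1 to A6. Suppose that $\min\mathcal H_n\asymp\max\mathcal H_n\asymp n^{-1/3}$ and $\liminf(\max\mathcal H_n/\min\mathcal H_n)>1$. Then $\widehat h_{\rm CV}$ does not satisfy (2). If $\beta>1$, every subsequential limit of*
$$n^{1/3}\{\widehat\sigma_n(x,\widehat h_{\rm CV})/S(G_x)-1\}$$
*has the form $(v/T)^{1/2}Z$, with $T$ nondegenerate and independent of $Z\sim N(0,1)$. No such limit is normal.*

Thus the random normalization in Theorem 4.2 cannot in general be replaced by a deterministic one.

**Remark 4.1.** The constant $v$ is estimated consistently by replacing $\mathbb E\varphi^2(\varepsilon_1^0)$, $\mathbb E\varphi(\varepsilon_1^0)\varphi(\varepsilon_2^0)$ and $\gamma=\mathbb E\varphi'(\varepsilon_1^0)$ with the corresponding averages over the residuals $u_i(\widehat h_{\rm CV})$. This follows from Lemma A.1 and the law of large numbers. Also, $B(x,h)=O(h^\beta)$. Hence, if $\max\mathcal H_n=o(n^{-1/(2\beta+1)})$, the ordinary normal interval for $S(G_x)$ has asymptotically exact coverage after cross-validation.

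## 5 Concluding Remarks

For two of the robust selectors of BRZ, pointwise normal inference needs neither a deterministic equivalent of the bandwidth nor an enlarged critical value.

Our conditions on the kernel, the design and the error law are more specific than those in BRZ, and we use Nadaraya–Watson rather than Rosenblatt weights. The grid must satisfy A6. The normal limit persists on a larger grid if the selected value lies, with probability tending to one, in a subgrid satisfying A6.

We have not treated the $K$-fold criteria, the criteria based on squared differences, or the discontinuous score of the local MAD. The exponent $\alpha/8$ is not claimed to be optimal.

## A Appendix

### A.1 Conventions and preliminaries

Constants $c,C>0$ may change from line to line, and $n$ is large. Write
$$N=nh,\qquad \nu_h=(n/h)^{1/4}=n^{1/2}N^{-1/4},\qquad r_h=n^{1/4}+h^{-1/2}+N^{1/3}.$$
For $h\in[n^{\zeta-1},\bar h_n]$ we have $h\le CN^{-1/4}$, $h^\beta\le CN^{-1/2}$ and
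$$r_h/\nu_h+\bar h_n^{1/2}=h^{1/4}+N^{-1/4}+n^{1/12}h^{7/12}+\bar h_n^{1/2}\le Cn^{-5\alpha/4}.\tag{A.1}$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Following Erdős, Knowles and Yau (2013), we write $X\prec y$, or $X=O_\prec(y)$, if $|X|\le n^\epsilon y$ w.o.p. for every $\epsilon>0$. Such bounds are uniform in all indices, and so hold simultaneously over polynomially many of them. For polynomially bounded variables they are equivalent to bounds on all moments, so they pass through expectations and integrals.

Call a variable with index $i$ *local* if it depends only on errors with $|j-i|\le CN$ and on redrawn copies of those errors. Divide the indices into blocks whose length is a large multiple of $N$. The block sums $X_J$ of local variables are then 1-dependent.

Suppose that the $X_J$ are centred and polynomially bounded, that $X_J\prec M$ with $M\ge1$, and that $\sum_J\mathbb EX_J^2\le V$. Truncation and Bernstein's inequality, applied to odd and even blocks separately, give for $z\ge1$
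$$\mathbb P\Big\{\Big|\sum_JX_J\Big|>C(\sqrt{Vz}+n^\epsilon Mz)\Big\}\le4e^{-z}+O(n^{-D}).\tag{A.2}$$
In particular, if $V_i\prec y$ are local and polynomially bounded, with $y\ge1/N$, then a sum over at most $q$ consecutive indices, $q\ge N$, satisfies
$$\sum_i(V_i-\mathbb EV_i)\prec(qN)^{1/2}y.\tag{A.3}$$

We also use the following Berry–Esseen bound (Chen and Shao, 2004). If a sum of centred 1-dependent variables $V_i$ has variance one, its Kolmogorov distance from $N(0,1)$ is at most $C\sum\mathbb E|V_i|^3$.

Put $\ell_i=\ell(x_i)$ and $\varepsilon_i=\log D_i-\ell_i$. Then
$$\varepsilon_i=\log\frac{|a_iU_{i+1}+a_i'-U_i|}{\sqrt2S_0},\qquad a_i=1+O(n^{-1}),\quad a_i'=O(n^{-1}).$$
Let $F_i,p_i$ be the distribution function and density of $\varepsilon_i$, and let $F,p$ be those of $\varepsilon_1^0$. The density $p$ is positive.

By A4 and convolution, the density of $a_iU_{i+1}+a_i'-U_i$ and its derivative are bounded by $C(1+|u|)^{-2}$. Also, the distribution function of $a_iU_{i+1}+a_i'$ is within $C/n$ of $G$. Therefore
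$$\|p_i\|_\infty+\|p_i'\|_\infty\le C,\qquad\|F_i-F\|_\infty\le C/n,\qquad\|p_i-p\|_\infty\le Cn^{-1/2}.$$
The first bound also holds for $p$, and the third follows by interpolation. As $\varphi$ is bounded and monotone, $\mathbb E\varphi(\varepsilon_i+t)=\bar\varphi(t)+O(1/n)$.

By A3, $\varphi'$ and $\varphi''$ are bounded, and $\chi(u)$ and $u\chi'(u)$ are bounded and Lipschitz. Since $\mathbb P(|U_1|>u)\le C/u$, the variables $\varphi(\varepsilon_i)$ and $\varphi'(\varepsilon_i)$ are within $Cn^{-1/2}$ in $L^2$ of $\varphi(\varepsilon_i^0)$ and $\varphi'(\varepsilon_i^0)$.

For $y\in[0,1]$ and $j\le m$, define
$$w_j(y,h)=\frac{K\{(y-x_j)/h\}}{\sum_{l\le m}K\{(y-x_l)/h\}},\qquad \xi_j=\frac{\varphi(\varepsilon_j)-\mathbb E\varphi(\varepsilon_j)}\gamma,\qquad L(y,h)=\sum_jw_j(y,h)\xi_j .$$
Only $O(N)$ weights are nonzero, and $|w_j|+|h\partial_hw_j|+|h\partial_yw_j|\le C/N$ almost everywhere.

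Call $y$ *interior* if $h\le y\le1-h$. At such points the denominator of $w_j$ is $N+O(1)$, and
$$\mathrm{Var}\,L(y,h)=\frac vN\{1+O(N^{-1/2})\},\qquad |B|+|h\partial_hB|\le Ch^\beta\le CN^{-1/2}.\tag{A.4}$$
The second bound uses the symmetry of $K$.

Let $B_n=B_n(y,h)$ solve $\sum_jw_j\bar\varphi\{\ell_j-\ell(y)-B_n\}=0$. Monotonicity and implicit differentiation give $|B_n|+|h\partial_hB_n|\le Ch$ for all $y$. At interior points, a Riemann sum and the mean value theorem give
$$B_n=B\{1+O(h)\}+O(1/N)=B+O(N^{-3/4}).$$

**Lemma A.1.** *Let $\widehat\theta$ be $\log\widehat\sigma_n(y,h)$ or $\log\widehat\sigma_n^{(-i)}(y,h)$. Simultaneously for $h\in[n^{\zeta-1},\bar h_n]$,*
$$\widehat\theta=\ell(y)+B_n(y,h)+L(y,h)+O_\prec(N^{-1}+hN^{-1/2}).$$
*In particular, the remainder is $O_\prec(N^{-3/4})$. Redrawing two errors changes $\widehat\theta$ by at most $C/N$ w.o.p.*

*Proof.* Let $\Psi(\theta)=\sum_jw_j\varphi(\log D_j-\theta)$, a nonincreasing function. The estimating equation of either estimator differs from $\Psi=0$ by a bounded number of terms of size $O(1/N)$. Hence $\Psi(\widehat\theta)=O(1/N)$.

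Put $\theta_0=\ell(y)+B_n$. Where $w_j\ne0$, we have $|\varphi(\log D_j-\theta_0)-\varphi(\varepsilon_j)|\le Ch$. Hoeffding's inequality for odd and even $j$ gives
$$\Psi(\theta_0)=\gamma L+O_\prec(n^{-1}+hN^{-1/2}),\qquad \Psi'(\theta_0)=-\gamma+O_\prec(h+N^{-1/2}),\qquad L\prec N^{-1/2}.$$
These quantities are Lipschitz in $h$ with constant $O(n)$, so the bounds hold simultaneously in $h$.

Since $|\Psi''|\le C$, w.o.p. $\Psi'\le-\gamma/2$ on a neighbourhood of $\theta_0$ of fixed radius. Thus $\widehat\theta-\theta_0\prec N^{-1/2}$, and Taylor's formula gives the expansion. Redrawing two errors changes $\Psi$ uniformly by $O(1/N)$, which proves the last assertion. □

Let $\mu_0$ be zero or the median of $F$, according to the criterion, and let $s_0$ be the median of $|\varepsilon_1^0-\mu_0|$. Let $\delta_i(h)$ be $\log\widehat\sigma_n^{(-i)}(x_i,h)-\ell_i$, truncated at $\pm\frac12\min\{1,s_0,(k-1)s_0\}$. W.o.p. the truncation is inactive for all $i$ and $h$, so from now on we take
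$$u_i(h)=\varepsilon_i-\delta_i(h).$$
The variable $\delta_i(h)$ is local and does not depend on $(U_i,U_{i+1})$.

Only a fraction $O(h)$ of the design points are not interior, and $h^2\le CN^{-1/2}$. Lemma A.1 and the derivative bounds above therefore give, for $|\log(h'/h)|\le1$,
$$\frac1m\sum_i\mathbb E|\delta_i(h)|\le CN^{-1/2},\qquad \frac1m\sum_i\mathbb E|\delta_i(h)-\delta_i(h')|\le CN^{-1/2}\{|\log(h'/h)|+n^{-\alpha}\}.\tag{A.5}$$

### A.2 Expansion of the criterion

Put $e_i(t)=\mathbb I\{\varepsilon_i\le t\}-F_i(t)$. The covariance calculation in the next proof is a leave-two-out argument of the kind used by Rogers and Wagner (1978).

**Lemma A.2.** *Let $\tau_i=t+\delta_i(h)$. Let $\tau_i'$ be either deterministic or equal to $t'+\delta_i(h')$ with $h'\asymp h$. Suppose that $\tau_i-\tau_i'\prec N^{-1/2}$ on a set $J$ of $O(N)$ consecutive indices. Then $X_J=\sum_{i\in J}\{e_i(\tau_i)-e_i(\tau_i')\}$ satisfies*
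$$\mathbb EX_J=0,\qquad \mathbb EX_J^2\le C\Big(1+\sum_{i\in J}\mathbb E|\tau_i-\tau_i'|\Big),\qquad X_J\prec N^{1/3}.$$

*Proof.* Write $V_i$ for the summands. Each has conditional mean zero given all errors except $U_i,U_{i+1}$, and $\mathbb EV_i^2\le C\mathbb E|\tau_i-\tau_i'|$. This handles the mean, and the terms of $\mathbb EX_J^2$ with $|i-j|\le1$.

For $|i-j|\ge2$, let a superscript $(j)$ indicate that $U_j,U_{j+1}$ have been redrawn. By the conditional mean property, the products $V_i^{(j)}V_j$, $V_iV_j^{(i)}$ and $V_i^{(j)}V_j^{(i)}$ all have mean zero. Hence
$$\mathbb EV_iV_j=\mathbb E(V_i-V_i^{(j)})(V_j-V_j^{(i)}).$$
By Lemma A.1, w.o.p.
$$|V_i-V_i^{(j)}|\le C/N+\mathbb I\{|\varepsilon_i-\tau_i^{(j)}|\le C/N\}+\mathbb I\{|\varepsilon_i-\tau_i'^{(j)}|\le C/N\},$$
and likewise with $i$ and $j$ exchanged. The four thresholds in these bounds involve none of $U_i,U_{i+1},U_j,U_{j+1}$. Given these thresholds, $\varepsilon_i$ and $\varepsilon_j$ are independent with bounded densities. Thus $|\mathbb EV_iV_j|\le CN^{-2}$, and the variance bound follows.

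For the last bound, split $J$ into $O(N^{1/6})$ groups of at most $N^{5/6}$ consecutive indices. Within a group each weight varies by $O(N^{-7/6})$, so $L(x_i,h)$ varies by $O_\prec(N^{-2/3})$.

Put $d=n^\epsilon N^{-2/3}$ and $c_i=t+B_n(x_i,h)$. By Lemma A.1, w.o.p. there is $z\in n^{-1}\mathbb Z$ with $|z|\le n^\epsilon N^{-1/2}$ such that $|\tau_i-c_i-z|\le d$ throughout the group. The same holds for $\tau_i'$, with deterministic $c_i'$ and some $z'$. The hypothesis gives $|c_i-c_i'|\le n^\epsilon N^{-1/2}$. By monotonicity,
$$V_i\le e_i(c_i+z+d)-e_i(c_i'+z'-d)+Cd,$$
and there is a corresponding lower bound.

For fixed $z,z'$, Bernstein's inequality bounds the group sum of the centred terms by $n^\epsilon N^{1/6}$ w.o.p. Take a union bound over $z,z'$ and add the groups. This gives $|X_J|\le Cn^\epsilon N^{1/3}$ w.o.p. □

By (A.2), the corresponding sum over any interval of indices on which the hypothesis holds satisfies
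$$\sum_i\{e_i(\tau_i)-e_i(\tau_i')\}\prec\Big(\sum_i\mathbb E|\tau_i-\tau_i'|\Big)^{1/2}+h^{-1/2}+N^{1/3}.\tag{A.6}$$

Let $\bar F_h(t)=m^{-1}\sum_i\mathbb EF_i\{t+\delta_i(h)\}$ be the average distribution function of the residuals. Their centred counting process is
$$R_h(t)=\sum_i\mathbb I\{u_i(h)\le t\}-m\bar F_h(t)=\sum_ie_i(t+\delta_i)+\sum_i\{F_i(t+\delta_i)-\mathbb EF_i(t+\delta_i)\}.\tag{A.7}$$
Define $\mu_h,s_h$ from $\bar F_h$ as $\mu_0,s_0$ were defined from $F$. Put
$$(t_{1,h},t_{2,h},t_{3,h})=(\mu_h+s_h,\ \mu_h-s_h,\ \mu_h),$$
and define $t_{l,0}$ in the same way from $\mu_0,s_0$.

The density $\bar F_h'$ is uniformly Lipschitz. By (A.5), $\|\bar F_h-F\|_\infty+\|\bar F_h'-p\|_\infty\le CN^{-1/2}$. Since $p$ is positive, (A.5) also gives, for $|\log(h'/h)|\le1$,
$$|t_{l,h}-t_{l,0}|\le CN^{-1/2},\qquad|t_{l,h}-t_{l,h'}|\le CN^{-1/2}\{|\log(h'/h)|+n^{-\alpha}\}.\tag{A.8}$$

For a distribution function $H$, set
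$$Q(H;\mu,s)=\mu^2+\lambda k^2s^2-2\lambda\int_{\mu-ks}^{\mu+ks}(t-\mu)H(t)\,dt.$$
This equals $\mu^2+\lambda\int\min\{(u-\mu)^2,k^2s^2\}\,dH(u)$. Hence $CV(h)=Q(\bar F_h+R_h/m;\mu_n,s_n)$.

**Lemma A.3.** *Let $\rho(u)=\lambda\min\{(u-\mu_0)^2,k^2s_0^2\}$. There are constants $\kappa_1\ne0$, $\kappa_2$ and $\kappa_3$ such that*
$$m\,CV(h)=mQ(\bar F_h;\mu_h,s_h)+W(h)+O_\prec(r_h),$$
*where*
$$W(h)=\sum_{l=1}^3\kappa_lR_h(t_{l,h})-2\lambda\int_{\mu_0-ks_0}^{\mu_0+ks_0}(t-\mu_0)R_h(t)\,dt .$$
*Equivalently, $W(h)=\sum_i\{\Lambda_h(u_i)-\mathbb E\Lambda_h(u_i)\}$, with $\Lambda_h(u)=\rho(u)+\sum_l\kappa_l\mathbb I\{u\le t_{l,h}\}$.*

*Proof.* We first show that
$$R_h(t)\prec n^{1/2},\qquad R_h(t)-R_h(t')\prec(n|t-t'|)^{1/2}+h^{-1/2}+N^{1/3}\quad\text{if }|t-t'|\le N^{-1/2}.\tag{A.9}$$

For the first bound, use (A.6) to compare the first sum in (A.7) with $\sum_ie_i\{t+B_n(x_i,h)\}$, to which Hoeffding's inequality applies. For the second sum, use (A.3) and $\delta_i-B_n(x_i,h)\prec N^{-1/2}$.

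For the increment, apply (A.6) to the first sum. In the second sum, $F_i(t+\delta_i)-F_i(t'+\delta_i)$ is within $O_\prec(1/N)$ of a deterministic number, so (A.3) gives $O_\prec(h^{-1/2})$. A grid of mesh $1/n$ and monotonicity make (A.9) simultaneous over $t,t'$ in a compact set. In particular, (A.9) bounds the jumps of $R_h$.

We now follow Bahadur (1966). The first bound in (A.9) gives $|\mu_n-\mu_h|+|s_n-s_h|\prec n^{-1/2}$. Insert this and the second bound in the equations defining the medians. For the split criterion we obtain
$$p(\mu_0)\,m(\mu_n-\mu_h)=-R_h(t_{3,h})+O_\prec(r_h),$$
while $\mu_n=\mu_h=0$ for the other criterion. In both cases, with $p_\pm=p(\mu_0\pm s_0)$,
$$(p_++p_-)\,m(s_n-s_h)=-R_h(t_{1,h})+R_h(t_{2,h})-(p_+-p_-)\,m(\mu_n-\mu_h)+O_\prec(r_h).$$
Here the values of $\bar F_h'$ were replaced by their limits, at a cost of $O_\prec(n^{1/2}N^{-1/2})=O_\prec(h^{-1/2})$.

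In the integral of $R_h$ occurring in $m\,CV(h)$, replacing $(\mu_n,s_n)$ by $(\mu_0,s_0)$ has the same cost. Finally, expand $mQ(\bar F_h;\mu_n,s_n)$ about $(\mu_h,s_h)$. The second derivatives of $Q$ are bounded, and its gradient is within $CN^{-1/2}$ of the gradient at $(F;\mu_0,s_0)$. This gives the expansion, with
$$\kappa_1=-\frac{2\lambda k^2s_0\,\mathbb P(|\varepsilon_1^0-\mu_0|>ks_0)}{p_++p_-}\ne0.\qquad□$$

### A.3 Local influence and near ties

The next lemma says that the data near $x$ move the criterion by much less than $\nu_h$, apart from a shift common to all bandwidths. A superscript $\circ$ refers to the redrawn sample of Section 4.

**Lemma A.4.** *There is a random variable $\Xi$, not depending on $h$, such that w.o.p.*
$$|m\,CV(h)-m\,CV^\circ(h)-\Xi|\le\nu_hn^{-\alpha}\qquad\text{for all }h\in\mathcal H_n.$$

*Proof.* Only residuals with indices in $J=\{i:|x_i-x|\le4\bar h_n\}$ change, and these design points are interior. Let $|t-t_0|\le CN^{-1/2}$. By (A.6), for either sample,
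$$\sum_{i\in J}\{e_i(t+\delta_i)-e_i(t_0)\}\prec\nu_h\bar h_n^{1/2}+r_h.$$
Lemma A.1 and (A.4) give
$$F_i(t+\delta_i)=F_i\{t+B_n(x_i,h)\}+p(t_0)L(x_i,h)+O_\prec(N^{-3/4}).\tag{A.10}$$
The remainders are local and have the same means in both samples. By (A.3), their sums over $J$ differ by $O_\prec\{(n\bar h_nN)^{1/2}N^{-3/4}\}=O_\prec(\nu_h\bar h_n^{1/2})$.

For every $j$ such that $\xi_j$ can change, $\sum_{i\in J}w_j(x_i,h)=1+O(1/N)$. The $O(1/N)$ terms contribute $O_\prec(n^{1/2}/N)$, by Hoeffding's inequality. Therefore
$$R_h(t)-R_h^\circ(t)=\sum_{i\in J}\{e_i(t_0)-e_i^\circ(t_0)\}+p(t_0)\sum_j(\xi_j-\xi_j^\circ)+O_\prec(\nu_h\bar h_n^{1/2}+r_h).$$
The leading terms do not depend on $h$. Use this in $W(h)$, with $(t,t_0)=(t_{l,h},t_{l,0})$ in the finite sum and $t=t_0$ in the integral. Lemma A.3 and (A.1) complete the proof. □

We next show that the difference between the minima over two separated sets of bandwidths contains a sum of conditionally independent Bernoulli variables. The idea is to leave unrevealed only variables that shift one minimum rigidly relative to the other. It is borrowed from the isolation lemma of Mulmuley, Vazirani and Vazirani (1987).

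**Lemma A.5.** *There are constants $c_0\in(0,1]$ and $c>0$ with the following property. Let $n^{-\alpha/4}\le\eta\le1$. Let $\mathcal C_1,\mathcal C_2\subset\mathcal H_n$ be deterministic sets of diameter at most $c_0\eta$ on the logarithmic scale, containing points $h_1,h_2$, respectively, with $\log(h_2/h_1)\ge\eta$. Then there is a $\sigma$-field $\mathcal F$ such that w.o.p.*
$$\Delta:=\min_{\mathcal C_1}m\,CV-\min_{\mathcal C_2}m\,CV=\Gamma+\kappa_1\Sigma+O(\nu_{h_1}n^{-\alpha}).$$
*Here $\Gamma$ is $\mathcal F$-measurable. Given $\mathcal F$, $\Sigma$ is a sum of independent Bernoulli variables, and $\mathrm{Var}(\Sigma\mid\mathcal F)\ge c\eta\nu_{h_1}^2$ w.o.p.*

*Proof.* Put $N_1=nh_1$, $t_0=\mu_0+s_0$ and $z=C_1N_1^{-1/2}$, where the large constant $C_1$ is chosen in Step 3. Throughout, $h\in\mathcal C_1\cup\mathcal C_2$, so $N\ge N_1/e$ and $\nu_h\le C\nu_{h_1}$.

*Step 1: redrawing residuals near the threshold.* Let $\mathcal I$ be the set of multiples $i$ of 3 with $x_i\in[1/4,3/4]$. For $i\in\mathcal I$, define
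$$E_i=\{|U_i|\le1,\ \ Y_{i+1}>Y_i,\ \ |\varepsilon_i-t_0|\le z,\ \ U_{i+2}\ge C_2\}.$$
Given $U_i\in[-1,1]$, the two middle conditions confine $U_{i+1}$ to an interval of length $\asymp z$ inside a fixed compact set. Choose the constant $C_2$ so large that $\varepsilon_{i+1}\ge\mu_0+ks_0+1$ on $E_i$. By A4, $\mathbb P(E_i)\asymp z$.

Let $\mathcal J=\{i\in\mathcal I:E_i\text{ occurs}\}$. For each $i\in\mathcal J$, redraw $U_{i+1}$ independently from its conditional law given $U_i$, $U_{i+2}$ and $E_i$. Mark the resulting sample by a star.

The samples $U$ and $U^*$ have the same set $\mathcal J$. Exchanging $U_{i+1}$ with $U_{i+1}^*$, for any $i\in\mathcal I$, preserves their joint law. In particular, $U^*$ has the same law as $U$. Given $U^*$, the variables $\varepsilon_i$, $i\in\mathcal J$, are independent, with densities between $c/z$ and $C/z$ on $[t_0-z,t_0+z]$.

Only $\varepsilon_i$ and $\varepsilon_{i+1}$ with $i\in\mathcal J$ change, and each changes by $O(z)$. Thus, in the proof of Lemma A.1, $\Psi(\theta)-\Psi^*(\theta)$ is a sum of $O(N)$ independent centred terms of size $O(z/N)$. Hoeffding's inequality, a grid in $\theta$ and the bound $1/N\le CzN^{-1/2}$ give
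$$\delta_i(h)-\delta_i^*(h)\prec zN^{-1/2}\qquad\text{for all }i.\tag{A.11}$$

*Step 2: the effect on the criterion.* Put $\tau_i^*(h)=t_{1,h}+\delta_i^*(h)$ and
$$V_i=\Lambda_h(u_i)-\Lambda_h(u_i^*)-\mathbb I\{i\in\mathcal J\}\Big[\kappa_1\mathbb I\{\varepsilon_i\le\tau_i^*\}-\kappa_1\mathbb I\{\varepsilon_i^*\le\tau_i^*\}+\rho(\varepsilon_i)-\rho(\varepsilon_i^*)\Big].$$
The threshold $\tau_i^*$ does not involve $U_{i+1}^*$, so the bracket changes sign when $U_{i+1}$ and $U_{i+1}^*$ are exchanged. Hence $\mathbb EV_i=0$.

We claim that
$$V_i=\Lambda_h(\varepsilon_i-\delta_i)-\Lambda_h(\varepsilon_i-\delta_i^*)-2\lambda\,\mathbb I\{i\in\mathcal J\}\,\delta_i^*(\varepsilon_i-\varepsilon_i^*).$$
To verify this, consider the two arguments $\varepsilon_i-\delta_i^*$ and $\varepsilon_i^*-\delta_i^*$, and recall that $\delta_i^*$ is truncated.

* If $i\in\mathcal J$, both exceed $t_{2,h}$ and $t_{3,h}$, and both lie where $\rho$ is quadratic.
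* If $i-1\in\mathcal J$, both lie on the right half-line where $\Lambda_h$ is constant.
* Otherwise they are equal.

Let $d=n^\epsilon zN^{-1/2}$, with $\epsilon$ so small that $1/N\le d\le N^{-1/2}$. By the claim, (A.11) and Lemma A.1, w.o.p.
$$|V_i|\le Cd+C\sum_l\mathbb I\{t_{l,h}-d<u_i\le t_{l,h}+d\}.$$
Apply Lemma A.2 with thresholds $t_{l,h}\pm d+\delta_i$. It shows that each block sum of the $V_i$ has second moment at most $C(Nd)^2$ and is $O_\prec(Nd+N^{1/3})$. Then (A.2) gives
$$\sum_iV_i\prec(nN)^{1/2}d+N^{1/3}=C_1n^\epsilon h_1^{-1/2}+N^{1/3}.$$
By Lemma A.3 and (A.1), w.o.p. and for all $h\in\mathcal C_1\cup\mathcal C_2$,
$$m\,CV(h)=\Gamma^*(h)+\sum_{i\in\mathcal J}\rho(\varepsilon_i)+\kappa_1\sum_{i\in\mathcal J}\mathbb I\{\varepsilon_i\le\tau_i^*(h)\}+O(\nu_{h_1}n^{-\alpha}),\tag{A.12}$$
where $\Gamma^*(h)$ is a function of $U^*$. The second term does not depend on $h$.

*Step 3: many indices separate the two sets.* Call $i\in\mathcal J$ *separating* if the following two conditions hold.

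* Both $\tau_i^*(\mathcal C_1)$ and $\tau_i^*(\mathcal C_2)$ lie in $[t_0-z/2,t_0+z/2]$.
* Their convex hulls are at distance at least $\omega=c_1\eta N_1^{-1/2}$, where $c_1$ is a small constant.

We show that w.o.p. there are at least $cnz$ separating indices. For $i\in\mathcal I$, let
$$\widetilde\tau_i(h)=t_{1,h}+B(x_i,h)+\sum_{|j-i|>2}w_j(x_i,h)\xi_j^*.$$
This process is independent of $E_i$. By Lemma A.1, $\tau_i^*-\widetilde\tau_i\prec N_1^{-3/4}$. Since $\eta\ge N_1^{-1/20}$, this difference is $o(\omega)$ w.o.p.

By (A.4) and the triangle inequality in $L^2$, the standard deviation of $\widetilde\tau_i(h_1)-\widetilde\tau_i(h_2)$ is at least
$$(v/N_1)^{1/2}(1-e^{-\eta/2})-C/N_1\ge c\eta N_1^{-1/2}.$$
Its Berry–Esseen error is $O(\eta^{-3}N_1^{-1/2})=o(1)$. Whatever its mean, its modulus therefore exceeds $4\omega$ with probability at least $3/4$, provided $c_1$ is small.

By (A.4), (A.8) and integration of the derivative in $h$, the oscillation of $\widetilde\tau_i$ on either set has expectation at most $C(c_0\eta+n^{-\alpha})N_1^{-1/2}$. For small $c_0$, both oscillations are at most $\omega$ with probability at least $7/8$.

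Moreover, $\mathbb E|\widetilde\tau_i(h_l)-t_0|\le CN_1^{-1/2}$ for $l=1,2$. For large $C_1$, both distances are at most $z/4$ with probability at least $7/8$.

Let $E_i'$ be the intersection of these three events. It is independent of $E_i$ and has probability at least $1/2$. W.o.p., every $i$ for which $E_i\cap E_i'$ occurs is separating.

The number of such $i$ has mean at least $cnz$. A block of length $Cn\bar h_n$ contains $O_\prec(n\bar h_nz)$ elements of $\mathcal J$. By (A.2) with these blocks, the number deviates from its mean by $O_\prec(nz\bar h_n^{1/2})$. This proves the assertion.

*Step 4: conditioning.* For a separating $i$, let $I_i$ be the open gap between the two convex hulls, and put $I^0=(t_0+z/2,t_0+z]$. These sets are determined by $U^*$. If $\varepsilon_i\in I^0$, the $i$th indicator in (A.12) vanishes on $\mathcal C_1\cup\mathcal C_2$. If $\varepsilon_i\in I_i$, it is identically one on one of the two sets and identically zero on the other.

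Let $\mathcal J_1$ consist of the separating $i$ with $\varepsilon_i\in I_i\cup I^0$. By Steps 1 and 3 and Chernoff's bound, $|\mathcal J_1|\ge cnz\ge c\nu_{h_1}^2$ w.o.p.

Let $\mathcal F$ be generated by $U^*$, by $\mathcal J_1$, and by the $\varepsilon_i$ with $i\in\mathcal J\setminus\mathcal J_1$. Given $\mathcal F$, the variables $\mathbb I\{\varepsilon_i\in I_i\}$, $i\in\mathcal J_1$, are independent, with success probabilities in $[c\eta,1-c]$.

Their contributions to (A.12) are constant on each $\mathcal C_l$, so they can be taken outside the minima. Each enters $\Delta$ with an $\mathcal F$-measurable coefficient $\pm\kappa_1$. Where the sign is negative, replace the indicator by its complement and absorb the constant in $\Gamma$. This gives the representation and the variance bound. □

### A.4 Proofs of the results

**Proof of Theorem 4.1.** Put $\widetilde Z(h)=(N/v)^{1/2}L(x,h)$. By Lemma A.1 and (A.4), w.o.p.
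$$\sup_h|Z_n(x,h)-\widetilde Z(h)|\le n^{-\alpha},$$
where $h$ ranges over $[n^{\zeta-1},\bar h_n]$.

The process $\widetilde Z$ depends only on the errors with $|x_j-x|\le2\bar h_n$, so it is independent of $\widehat h_n^\circ$. By (A.4) and the Berry–Esseen bound, the conditional law of $\widetilde Z(\widehat h_n^\circ)$ given $\widehat h_n^\circ$ is within $Cn^{-\zeta/2}$ of $N(0,1)$ in Kolmogorov distance.

Since $\mathbb E|h\partial_h\widetilde Z(h)|\le C$, independence also gives
$$\mathbb E\sup\{|\widetilde Z(h)-\widetilde Z(\widehat h_n^\circ)|:\ |\log(h/\widehat h_n^\circ)|\le\eta\}\le C\eta .$$
By Markov's inequality, this supremum exceeds $\eta^{1/2}$ with probability at most $C\eta^{1/2}$. The stated inequality follows.

Under the hypotheses of the last assertion, $(\widehat h_n/h_n,Z_n(x,\widehat h_n))$ differs by $o_p(1)$ from $(\widehat h_n^\circ/h_n,\widetilde Z(\widehat h_n^\circ))$. The conditional normal approximation then gives the joint limit. □

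**Proof of Theorem 4.2.** Take $\eta=n^{-\alpha/4}$. Partition $\mathcal H_n$ into $O(\eta^{-1}\log n)$ sets of logarithmic diameter at most $c_0\eta$, and choose a point in each. If $|\log(\widehat h_{\rm CV}/\widehat h_{\rm CV}^\circ)|>3\eta$, the two bandwidths lie in sets $\mathcal C_1,\mathcal C_2$ to which Lemma A.5 applies.

For that pair, one of $\Delta$ and $\Delta^\circ$ is nonnegative and the other is nonpositive. On the event of Lemma A.4, it follows that
$$|\Delta|\le|\Delta-\Delta^\circ|\le C\nu_{h_1}n^{-\alpha}.$$

By the Berry–Esseen theorem, a sum of independent Bernoulli variables with variance $V$ falls in a given interval of length $l$ with probability at most $C(l+1)V^{-1/2}$. For each fixed pair, Lemma A.5 therefore gives
$$\mathbb P(|\Delta|\le C\nu_{h_1}n^{-\alpha})\le Cn^{-\alpha}\eta^{-1/2}.$$
Summing over the pairs yields
$$Cn^{-\alpha}\eta^{-5/2}\log^2n=Cn^{-3\alpha/8}\log^2n=O(n^{-\alpha/4}).$$
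This is the first assertion. The second follows from Theorem 4.1, applied with $3\eta$. The position of $x$ was used only to ensure that $[x-5\bar h_n,x+5\bar h_n]\subset[0,1]$, so the bounds are uniform on compact subsets of $(0,1)$. □

**Proof of Theorem 4.3.** Choose a constant $\eta\in(0,1]$ with $|\log(h_n'/h_n)|\ge2\eta$ for large $n$. Put $\eta_0=c_0\eta/2$ and
$$\mathcal C=\{h\in\mathcal H_n:|\log(h/h_n)|\le\eta_0\}.$$
We may assume that $\mathcal C$ is nonempty. Lemma A.5 applies to $\mathcal C$ and $\{h_n'\}$, taken in increasing order. On their union, $N\asymp n^{2/3}$, $h\asymp N^{-1/2}$ and $\nu_h\asymp n^{1/3}$. We first prove that
$$\Delta=O_p(n^{1/3}).\tag{A.13}$$

*The deterministic part.* Lemma A.1 gives $\mathbb E\delta_i^2\le C/N$ for all $i$. W.o.p.,
$$\sum_jw_j(x_i,h)\varphi(\varepsilon_j+\ell_j-\ell_i-\delta_i)=O(1/N).$$
Expand each term about $\varepsilon_j$ and take expectations. The sum $\sum_jw_j\varphi'(\varepsilon_j)$ is within $CN^{-1/2}$ of $\gamma$ in $L^2$, so the Cauchy–Schwarz inequality gives
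$$\mathbb E\delta_i=\sum_jw_j(x_i,h)(\ell_j-\ell_i)+O(1/N).$$

Now sum over $i$ and replace $w_j(x_i,h)$ by $N^{-1}K\{(x_i-x_j)/h\}$. The error is $O(h/N)$ for each interior point and $O(h)$ for each of the $O(N)$ other points. The resulting double sum vanishes by antisymmetry. Hence $m^{-1}\sum_i\mathbb E\delta_i=O(1/N)$.

Taylor's formula now gives $\|\bar F_h-F\|_\infty=O(1/N)$. Consequently,
$$t_{l,h}-t_{l,0}=O(1/N),\qquad mQ(\bar F_h;\mu_h,s_h)=mQ(F;\mu_0,s_0)+O(n^{1/3}).$$

*The random part.* Let $t_h=t_0+O(1/N)$. For the present bandwidths, (A.10) holds for all $i$ with remainder $O_\prec(1/N)$. By (A.3) and (A.7),
$$R_h(t_h)=\Big\{\sum_ie_i(t_0)+p(t_0)\sum_j\xi_j\Big\}+X(h)+p(t_0)\sum_jq_j(h)\xi_j+O_\prec(h^{-1/2}),$$
where
$$X(h)=\sum_i\{e_i(t_h+\delta_i(h))-e_i(t_0)\},\qquad q_j(h)=\sum_iw_j(x_i,h)-1.$$
The term in braces does not depend on $h$.

We have $q_j=O(1/N)$ except for $O(N)$ indices near the endpoints, where $|q_j|+|h\partial_hq_j|\le C$. Apply Hoeffding's inequality to the first group and integrate the derivative for the second. This gives
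$$\mathbb E\max_h\Big|\sum_jq_j(h)\xi_j\Big|=O(N^{1/2})=O(n^{1/3}).$$

By Lemma A.2 and (A.5), inequality (A.2) applies to $X(h)$ with $M=N^{1/3}$ and $V=Cn^{2/3}$. It applies to $X(h)-X(h')$ with the same $M$ and
$$V=Cn^{2/3}\{|\log(h'/h)|+n^{-\alpha}\}.$$
Chain through nets of logarithmic mesh $2^{-l}$ and size $O(2^l)$, for $0\le l\le\alpha\log_2n$, and then link each grid point to the last net. We obtain
$$\mathbb E\max_h|X(h)|\le Cn^{1/3}\Big\{\sum_{l\ge0}2^{-l/2}\sqrt{l+1}+n^{-\alpha/2}\sqrt{\log n}\Big\}+Cn^{2/9+\epsilon}\log^2n=O(n^{1/3}).$$
These bounds are uniform in $t_0$. Substituting them in Lemma A.3 proves (A.13).

*Conclusion.* By Lemma A.5 and the Berry–Esseen theorem, w.o.p. the conditional law of $n^{-1/3}(\Gamma+\kappa_1\Sigma)$ given $\mathcal F$ is within $o(1)$, in Kolmogorov distance, of a normal law with variance at least $c>0$. By (A.13), there is a constant $A$ such that, with probability at least $1/2$, this normal law gives mass at least $1/2$ to $[-A,A]$.

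Normal laws with these two properties form a compact family. Each therefore gives mass at least some fixed $c'>0$ to both $(-\infty,-1)$ and $(1,\infty)$. So $\mathbb P(\Delta>0)$ and $\mathbb P(\Delta<0)$ are both bounded away from zero. One of these two events is $\{CV(h_n')<\min_{\mathcal C}CV\}$, and on it $\widehat h_{\rm CV}\notin\mathcal C$. □

**Proof of Corollary 4.1.** A sequence $h_n$ satisfying (2) would be of order $n^{-1/3}$. Theorem 4.3 excludes this, with $h_n'$ taken to be the endpoint of $\mathcal H_n$ farther from $h_n$ on the logarithmic scale.

The variables $n^{1/3}\widehat h_{\rm CV}$ lie in a compact subset of $(0,\infty)$. The same application of Theorem 4.3 shows that each of their subsequential limits $T$ is nondegenerate.

If $\beta>1$, then $(nh)^{1/2}B(x,h)\to0$ uniformly on $\mathcal H_n$. Theorems 4.1 and 4.2 then give the limit $(v/T)^{1/2}Z$. Its kurtosis is $3\,\mathbb ET^{-2}/(\mathbb ET^{-1})^2>3$, so it is not normal. □
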